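# Variance Reduced Stochastic Gradient Descent with Dynamic Neighbors: Fresher Memory Can Hurt

Claude

*Autonomous unpublished manuscript*

## Abstract

SAGA, SVRG and $\mathcal N$-SAGA converge geometrically with step sizes of order $1/L$. Their common analysis, due to Hofmann, Lucchi, Lacoste-Julien and McWilliams, requires every memory location to be refreshed with the same fixed probability. This rules out pruning neighborhoods according to the current iterate. We determine what is lost without this requirement. For $n$ data points, condition number $\kappa$ and at most $q$ neighborhoods per point, the largest step size that is safe for all pruning rules is $1/(L\min\{q,\kappa,n^{1/3}\})$, up to logarithmic factors. Below it, we prove geometric convergence. Above it, we construct a smoothed hinge loss problem on which a simple rule, which only adds exact memory updates to those of SAGA, stalls for a superpolynomial number of steps.

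## 1 Introduction

We study the minimization of a finite sum,
$$w^*=\operatorname*{argmin}_w f(w),\qquad f(w)=\frac1n\sum_{i=1}^n f_i(w),\tag{1}$$
where each $f_i$ is convex with $L$-Lipschitz gradient, $f$ is $\mu$-strongly convex, and $\kappa:=L/\mu$. SVRG [5] and SAGA [1] correct stochastic gradients by means of gradients memorized at earlier iterates. Hofmann et al. [4] unified them as *uniform $q$-memorization algorithms*, which refresh each memory location with probability $q/n$ per step. They proved geometric rates for all step sizes $\gamma<1/(4L)$, and these rates improve with $q$. To obtain fresher memory cheaply, they proposed sharing gradients between neighboring data points. They noted that pruning neighborhoods dynamically would violate uniformity, and avoided this by computing exact gradients for the neighbors that would have been pruned.

It is natural to suspect that this precaution is an artifact of the proof, since the pruned method still performs every memory update of SAGA. Later work does not settle the matter. Morin and Giselsson [7] allow unequal refresh probabilities and extend the step size range to $1/(2L)$, but their refreshes may not depend on the iterates. The template of Reddi et al. [10] admits such dependence, but is analyzed only for fixed schedules. Arguments based on the age of the memory alone [2, 12] use much smaller steps, of order $1/(LT)$ for maximal age $T$ in [12].

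We make three contributions. First, we show that *any* rule that renews the memory within about $T$ steps converges geometrically for $\gamma L$ up to $1/\min\{\kappa,T^{1/3}\}$, ignoring logarithms. Second, we give an example showing that this bound and a simple $1/q$ bound together cannot be improved for pruned $\mathcal N$-SAGA. Uniformity therefore cannot be dropped from the main theorem of [4]. Third, we deduce that for $n\le\kappa\le n^{10}$, pruning raises the worst-case number of iterations from $\tilde O(\kappa)$ to $\tilde\Theta(\kappa\min\{q,n^{1/3}\})$.

## 2 Dynamic Memorization Algorithms

### 2.1 Algorithms

**Variance Reduced SGD.** As in [4], we start from $\alpha^0=0$ and iterate
$$w^{t+1}=w^t-\gamma\big(f'_{i_t}(w^t)-\alpha^t_{i_t}+\bar\alpha^t\big),\qquad 
\alpha_j^{t+1}=\begin{cases}f_j'(w^t)&j\in J_t,\\ \alpha^t_j&\text{otherwise,}\end{cases}\tag{2}$$
where $\bar\alpha=\frac1n\sum_j\alpha_j$. The index $i_t$ is uniform and independent of the history. We write $\mathbf E_t$ for expectation given the history before $i_t$ is drawn.

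**Definition 1.** A *dynamic memorization algorithm* follows (2), with $J_t$ depending arbitrarily on the history, on $i_t$ and on additional randomness. It is *$T$-fresh* if, for every $t$ and conditionally on the history, $J_t\cup\dots\cup J_{t+T-1}=\{1,\dots,n\}$ with probability at least $7/8$.

The update direction of every such algorithm is unbiased. One example is SVRG with any adaptive rule that ends each epoch within $T$ steps.

**Pruned $\mathcal N$-SAGA.** Fix neighborhoods $\mathcal N_i\ni i$ such that each $j$ lies in at most $q$ of them. A *pruning rule* is any dynamic choice of $J_t$ with
$$\{i_t\}\subseteq J_t\subseteq\mathcal N_{i_t}.$$
The two extremes are SAGA and $\mathcal N$-SAGA. By a union bound, every pruning rule is $T$-fresh for $T=\lceil n\ln(8n)\rceil$.

### 2.2 Analysis

We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$, and set $F_t:=f(w^t)-f(w^*)$. We use the standard bound (see [4])
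$$\frac1n\sum_j\|f_j'(w^t)-f_j'(w^*)\|^2\le 2LF_t.\tag{3}$$
The proofs are collected in the Appendix.

**Small Neighborhoods.** The Lyapunov argument of [4] survives pruning if the step size is divided by $q$.

**Lemma 1.** *For pruned $\mathcal N$-SAGA with $\gamma\le1/(6qL)$, the function $\mathcal L_t=\|w^t-w^*\|^2+4\gamma^2\sum_j\|\alpha_j^t-f_j'(w^*)\|^2$ satisfies*
$$\mathbf E_t\mathcal L_{t+1}\le\big(1-\min\{\gamma\mu,\tfrac1{2n}\}\big)\mathcal L_t .$$

**A Noise Envelope.** A bound independent of $q$ needs a different argument. A dynamic rule can refresh each location at its own worst moment, so we must control maxima over time.

Fix $T\ge3$, let $\Lambda:=\ln T$ and $\chi:=\min\{\kappa,T^{1/3}\}$, and assume $\gamma L\chi\le1/2$. Put $h:=1$ if $\kappa\le T^{1/3}$, and $h:=\lceil T^{2/3}\rceil$ otherwise. For a table $v=(v_1,\dots,v_n)$ define
$$\|v\|_h^2:=\frac1n\sum_j\|v_j\|^2+\frac1h\max_j\|v_j\|^2 .$$
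Let $\delta_j^t:=f_j'(w^t)-\alpha_j^t$, $V_t:=\|\delta^t\|_h^2$ and $\xi_t:=\delta^t_{i_t}-\frac1n\sum_j\delta_j^t$. Then
$$w^{t+1}=w^t-\gamma(f'(w^t)+\xi_t),\qquad \mathbf E_t\xi_t=0,\qquad \mathbf E_t\|\xi_t\|^2\le V_t,\qquad\|\xi_t\|^2\le4hV_t.\tag{4}$$
Finally, let $D_{a,t}:=\max_{a\le k\le t}\|w^k-w^a\|$.

**Lemma 2.** *Let $I=[t_-,t_+]$ be a fixed interval of length at most $2T$. There is a random $\Gamma\ge0$ with $\mathbf E\Gamma\lesssim\Lambda^2\,\mathbf E\max_{t\in I}V_t$ such that, for all $a<t$ in $I$,*
$$\sum_{k=a}^{t-1}\|\xi_k\|^2\le\Gamma(t-a+h),\qquad\Big|\sum_{k=a}^{t-1}\langle\xi_k,w^k-w^a\rangle\Big|\le D_{a,t}\sqrt{\Gamma(t-a+h)}.$$

**Oscillation of Gradients.** The next bound holds on every sample path, so it does not matter when the refreshes occur.

**Lemma 3.** *With $I$ and $\Gamma$ as in Lemma 2, let $a_0\in I$ and $o_j:=\max_{a_0\le t,t'\le t_+}\|f_j'(w^t)-f_j'(w^{t'})\|$. Then*
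$$\|o\|_h^2\lesssim\chi L\,(F_{a_0}+\Lambda^2\gamma\Gamma).$$

**Convergence.** Memory errors cause noise, noise causes oscillation, and oscillation causes new memory errors. By Lemmas 2 and 3, one round of this loop multiplies the squared error by $O(\gamma L\chi\Lambda^4)$.

**Theorem 1.** *There are absolute constants $c,C>0$ such that every $T$-fresh algorithm with $T\ge 3$ and*
$$\gamma L\le\frac{c}{\min\{\kappa,T^{1/3}\}\,\ln^4T}$$
*satisfies, with $\rho=\min\{\gamma\mu,1/(4T)\}$,*
$$\mathbf E\|w^t-w^*\|^2\le(1-\rho)^t\Big(\|w^0-w^*\|^2+\gamma TF_0+C\gamma^2T\max_j\|f_j'(w^0)\|^2\Big).$$

From now on, let
$$m:=\min\{q,\kappa,n^{1/3}\},\qquad \ell:=\ln n .$$

**Corollary 1.** *There is an absolute $c'>0$ such that, for $n\ge3$ and $\gamma L\le c'/(m\ell^5)$, pruned $\mathcal N$-SAGA converges geometrically under every pruning rule, with $\rho\gtrsim\min\{\gamma\mu,1/(n\ell)\}$.*

## 3 Pruning Shared Gradient Memory

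### 3.1 Lower Bound

Our example is an $\ell_2$-regularized linear classifier with the smoothed hinge loss. Labels are absorbed into the features $x_j$. The rule shares a gradient exactly when the sampled point has zero loss:
$$J_t=\begin{cases}\mathcal N_{i_t}&\text{if }\langle x_{i_t},w^t\rangle\ge1,\\ \{i_t\}&\text{otherwise.}\end{cases}\tag{5}$$
Neighbors will be identical data points. Sharing is therefore exact, and each step costs one gradient evaluation.

**Theorem 2.** *Let $n$ exceed an absolute constant, and let $q,\mu,L,\gamma$ satisfy*
$$\ell^{108}/m\le\gamma L\le2 .$$
*There is a problem (1) in dimension $\lceil2\ell^3\rceil$, with $w^*=0$ and $\|f_j'(w^*)\|\le L$, and a neighborhood system in which each point lies in exactly $q_0\le q$ neighborhoods, with the following property. From any $\|w^0\|\le1$, rule (5) yields*
$$\mathbf P\{\|w^t-w^*\|\ge2\}\ge\tfrac9{10}\qquad\text{for each } n\le t\le\exp(m/\ell^8).$$

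On this same instance, SAGA and unpruned $\mathcal N$-SAGA are both uniform memorization algorithms. By [4, Theorem 1], both converge geometrically whenever $\gamma<1/(4L)$. Switching between them by (5) stalls for at least $\exp(\ell^{100}/2)$ steps, and for $\exp(n^{1/3}/\ell^8)$ steps when $q,\kappa\ge n^{1/3}$.

To express this in terms of complexity, call an instance *normalized* if $\|w^0-w^*\|\le1$ and $\|f_j'(w^*)\|\le L$ for all $j$. Let $t^*$ be the least time for which some step size $\gamma(n,q,\mu,L)$ guarantees $\mathbf E\|w^t-w^*\|^2\le1/4$ for all $t\ge t^*$. The guarantee must cover all normalized instances, neighborhood systems and pruning rules.

**Corollary 2.** *For large $n$ and $n\le\kappa\le n^{10}$, we have $t^*=\kappa\min\{q,n^{1/3}\}$ up to factors polylogarithmic in $n$.*

For $\kappa=n$ and $q\ge n^{1/3}$ this is $\tilde\Theta(n^{4/3})$, against $\tilde O(n)$ for SAGA.

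### 3.2 Construction

**Idea.** This paragraph is only motivation, and ignores logarithms. Let $\gamma L\approx1/M$ and $\kappa\approx M$. Plain SGD then fluctuates around $w^*$ and forgets its past in $M^2$ steps. We arrange that each point has zero loss during a fraction $1/M$ of the time, which is rare enough not to disturb the fluctuations. At those moments, rule (5) erases the loss gradients stored for a whole neighborhood.

A given neighborhood gets such an opportunity once in $M^3$ steps. If $n\gg M^3$ and $q\gg M$, erasures outpace the ordinary SAGA updates. The memory stays almost empty, so the algorithm keeps behaving like SGD.

**Parameters.** Fix $M$ with $\ell^{54}/2\le M\le n^{1/3}/\ell^{54}$. All statements below are for large $n$, uniformly in $M$. Set
$$\Delta=\ell^{-1},\quad \epsilon=\ell^{-7},\quad\lambda=M^{-2},\quad p=M^{-1}\ell^{-20},\quad z^2=2\ln(1/p),$$
$$d=\lceil2\ell^3\rceil,\quad B=\lceil\ell M^2\rceil,\quad q_0=\lceil M\ell^{53}\rceil.$$
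Note that $1\le z^2\le\ell$, $Bp\ge1$, $Bq_0\le n/2$ and $(1-\lambda)^B\le1/n$.

**Data.** The features come from a small-bias set in the sense of [8].

**Lemma 4.** *There is a set $\mathcal X=-\mathcal X$ of $G$ unit vectors in $\mathbb R^d$, with $2/p\le G\le4/p$, such that $\frac1G\sum_{x\in\mathcal X}xx^\top=I/d$ and $\langle x,x'\rangle\le\Delta$ for distinct $x,x'\in\mathcal X$.*

Let $n'$ be the largest multiple of $Gq_0$ not exceeding $n-q_0$. Since $Gq_0=o(n)$, we have $\vartheta:=n'/n\in[\frac12,1]$. Divide $n'$ points into *clusters* of size $q_0$. The points of a cluster share one feature vector from $\mathcal X$, and each vector is used equally often. The neighborhood of a point is its cluster.

The remaining points have $x_j=0$. We place them on a cycle and let $\mathcal N_i$ consist of $q_0$ consecutive points starting at $i$.

**Objective.** Let $\psi(y)=\min\{1,\max\{0,(y-1+\Delta)/\Delta\}\}$. The smoothed hinge loss $\phi$ is defined by $\phi'=\psi-1$ and $\phi(1)=0$. We use step size $\gamma_0$ on
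$$f_j(w)=\phi(\langle x_j,w\rangle)+\frac{\mu_0}2\|w\|^2,\qquad\gamma_0^2:=\frac{d(2\lambda-\lambda^2)}{\vartheta z^2},\qquad\mu_0:=\frac\lambda{\gamma_0}.$$
Each $f_j$ is $(\ell+\mu_0)$-smooth, and $w^*=0$ because $\sum_jx_j=0$. We record that
$$\ell^2\le\gamma_0^2/\lambda\le4d,\qquad\gamma_0\lesssim\ell^{3/2}/M,\qquad M\le1/\mu_0\lesssim M\ell^{3/2}.\tag{6}$$
The update (2) becomes
$$w^{t+1}=(1-\lambda)w^t+\gamma_0x_{i_t}-\gamma_0\psi(\langle x_{i_t},w^t\rangle)x_{i_t}+\gamma_0(\alpha^t_{i_t}-\bar\alpha^t).\tag{7}$$

**The Free Process.** Keeping only the first two terms of (7) gives the linear process
$$X_0=0,\qquad X_{t+1}=(1-\lambda)X_t+\gamma_0x_{i_t}.$$

**Lemma 5.** *Let $x,x'\in\mathcal X$ be distinct.*

*(a) For all $t$, $\mathbf P\{\langle x,X_t\rangle\ge1-2\Delta\}\lesssim p$. The probability that this inequality holds for both $x$ and $x'$ is $\lesssim p^2$.*

*(b) For $t\ge B$, $\mathbf P\{\langle x,X_t\rangle\ge1+\Delta\}\ge p/\ell$.*

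*(c) $\mathbf P\{\|X_B\|\ge3\}=1-o(1)$.*

**Keeping the Memory Empty.** Call a step *shared* if the first case of (5) applies. A location in a cluster is *dirty* if it was last written in a step that was not shared. All other locations hold $0$ or $\mu_0w^k$ for some earlier $k$.

Let $\tau$ be the first time $t$ at which $\|w^t\|>\sqrt\epsilon/\mu_0$ or more than $3\epsilon n$ locations are dirty. Then
$$\max_j\|\alpha_j^t\|\le2,\qquad\frac1n\sum_j\|\alpha_j^t\|^2\le13\epsilon\qquad(t<\tau).\tag{8}$$

**Lemma 6.** *Fix $t_0$, condition on a history with $t_0<\tau$, and let $X$ be the free process driven by $i_{t_0},i_{t_0+1},\dots$*

*(a) There is an event $\mathcal G$ of probability $1-O(\ell^{-33/2})$, determined by the next $2B$ steps, on which $\|w^{t_0+t}-X_t\|\le\Delta$ whenever $B\le t\le2B$ and $t_0+t\le\tau$.*

*(b) Let $U$ be a union of clusters with $|U|\ge\epsilon n$, determined by the history. Call $t\in[B,2B)$ a hit if $i_{t_0+t}\in U$ and $\langle x_{i_{t_0+t}},X_t\rangle\ge1+\Delta$. With probability at least $\ell^{-17}$, the event $\mathcal G$ holds and the hits fall in at least $Bp\ell^{-8}/4$ distinct clusters.*

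On $\mathcal G$, every hit before $\tau$ is a shared step. This erases dirty locations quickly enough to keep (8) valid for a long time.

**Lemma 7.** *If $\|w^0\|\le1$, then $\mathbf P\{\tau\le t\}\le t\big(\exp(-n^{1/3})+2\exp(-\epsilon M^2/72)\big)$.*

Theorem 2 follows from Lemmas 5–7 by rescaling the objective.

## 4 Conclusion

The guarantees for memorization algorithms depend on how refreshes are chosen as well as on how frequent they are. If extra refreshes may depend on the iterate, the safe step size shrinks by a factor $\min\{q,\kappa,n^{1/3}\}$, and by no more, up to logarithms. This justifies the precaution taken in $\epsilon\mathcal N$-SAGA [4], which keeps the refreshed set uniform and is unaffected by our example.

The lower bound is asymptotic, and we have not tried to optimize its large logarithmic factor. The hard instance depends on the step size, and we prove a very long stall rather than divergence. The exact logarithmic factors remain open.

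## References

[1] A. Defazio, F. Bach, and S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. *NIPS*, 2014.

[2] M. Gürbüzbalaban, A. Ozdaglar, and P. Parrilo. On the convergence rate of incremental aggregated gradient algorithms. *SIAM J. Optim.*, 27, 2017.

[3] P. Hitczenko. Best constants in martingale version of Rosenthal's inequality. *Ann. Probab.*, 18, 1990.

[4] T. Hofmann, A. Lucchi, S. Lacoste-Julien, and B. McWilliams. Variance reduced stochastic gradient descent with neighbors. *NIPS*, 2015. arXiv:1506.03662.

[5] R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NIPS*, 2013.

[6] E. Lenglart. Relation de domination entre deux processus. *Ann. Inst. H. Poincaré B*, 13, 1977.

[7] M. Morin and P. Giselsson. Sampling and update frequencies in proximal variance reduced stochastic gradient methods. arXiv:2002.05545, 2020.

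[8] J. Naor and M. Naor. Small-bias probability spaces: efficient constructions and applications. *SIAM J. Comput.*, 22, 1993.

[9] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 22, 1994.

[10] S. Reddi, A. Hefny, S. Sra, B. Póczos, and A. Smola. On variance reduction in stochastic gradient descent and its asynchronous variants. *NIPS*, 2015.

[11] O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. *ICML*, 2013.

[12] F. Zhu, R. Heath, and A. Mitra. A short and unified convergence analysis of the SAG, SAGA, and IAG algorithms. *ICML*, 2026. arXiv:2602.05304.

## A Appendix

We use two published inequalities for martingale differences $\eta_k$. Write $\sigma^2=\sum_k\mathbf E_k\|\eta_k\|^2$.

* **Rosenthal's inequality [3].** For real $\eta_k$ and $r\ge2$, we have $\mathbf E|\sum\eta_k|^r\le(Cr)^r\,(\mathbf E\sigma^r+\mathbf E\max_k|\eta_k|^r)$, with $C$ absolute.
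* **Bernstein's inequality in Hilbert space [9].** If $\|\eta_k\|\le b$ and $\sigma^2\le v$ almost surely, then $\mathbf P\{\|\sum\eta_k\|\ge y\}\le2\exp(-y^2/(2v+2by/3))$.

### A.1 Proofs for Section 2

**Proof of Lemma 1.** Let $A_t=\frac1n\sum_j\|\alpha^t_j-f_j'(w^*)\|^2$. Lemma 1 of [4], which holds for arbitrary memory contents, states that
$$\mathbf E_t\|w^{t+1}-w^*\|^2\le(1-\gamma\mu)\|w^t-w^*\|^2+2\gamma^2A_t-(2\gamma-4\gamma^2L)F_t.$$
Each location is refreshed with conditional probability in $[1/n,q/n]$. Hence (3) gives $\mathbf E_tA_{t+1}\le(1-\frac1n)A_t+\frac{2Lq}nF_t$. Add $4n\gamma^2$ times this inequality to the first. The coefficient of $A_t$ becomes $4n\gamma^2(1-\frac1{2n})$, and that of $F_t$ becomes $-2\gamma+(4+8q)\gamma^2L\le0$. ∎

**Proof of Lemma 2.** Let $u_{a,k}=(w^k-w^a)/D_{a,k}$, with $0/0=0$. This vector has norm at most one and is known before $i_k$ is drawn. For $a\le a'<t$ in $I$ put
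$$Q_{a,t}=\frac{\sum_{k=a}^{t-1}\|\xi_k\|^2}{t-a+h},\qquad Z_{a,a',t}=\frac{\sum_{k=a'}^{t-1}\langle\xi_k,u_{a,k}\rangle}{\sqrt{t-a'+h}}.$$
Let $\Gamma$ be the largest of all $Q_{a,t}$ and $Z_{a,a',t}^2$. The first claimed inequality is then immediate. The second follows from the monotonicity of $D_{a,\cdot}$ and the identity
$$\sum_{k=a}^{t-1}\langle\xi_k,w^k-w^a\rangle=\sum_{a'=a+1}^{t-1}(D_{a,a'}-D_{a,a'-1})\sum_{k=a'}^{t-1}\langle\xi_k,u_{a,k}\rangle .$$

To bound $\mathbf E\Gamma$ we use Lenglart's truncation argument [6]. Let $V^*=\max_IV_t$. For $v>0$, define $\Gamma_v$ like $\Gamma$, with $\xi_k$ replaced by $\xi_k\mathbf 1\{V_k\le v\}$ and the $u_{a,k}$ unchanged. Write $W=\min\{V^*,v\}$. By (4), after this truncation:

* each $Z$ is a martingale sum with $\sigma^2\le W$ and squared increments at most $4W$;
* each $Q$ is at most $W$ plus a martingale sum with $\sigma^2\le W^2$ and increments bounded by $4W$.

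Take $r=\lceil\Lambda\rceil+1$, and apply Rosenthal's inequality with exponent $2r$ to $Z$ and exponent $r$ to $Q$. There are $O(T^3)$ terms and $T^{3/r}\lesssim1$. Therefore $\mathbf E\Gamma_v^r\le K^r\mathbf EW^r$ for some $K\lesssim\Lambda^2$ independent of $v$. Since $\Gamma=\Gamma_v$ when $V^*\le v$,
$$\mathbf P\{\Gamma>Kv\}\le\mathbf P\{V^*>v\}+\mathbf E\min\{V^*/v,1\}^r .$$
Integrating over $v$ gives $\mathbf E\Gamma\le K(1+\frac r{r-1})\mathbf EV^*\le3K\,\mathbf EV^*$. ∎

**A one-step inequality.** Abbreviate $w=w^k$ and $w^+=w^{k+1}$. For any $u$,
$$\|w^+-u\|^2=\|w-u\|^2-2\gamma\langle f'(w)+\xi_k,w^+-u\rangle-\|w^+-w\|^2.$$
Smoothness and strong convexity give
$$\langle f'(w),w^+-u\rangle\ge f(w^+)-f(u)-\tfrac L2\|w^+-w\|^2+\tfrac\mu2\|w-u\|^2.$$
Also $-2\gamma\langle\xi_k,w^+-w\rangle\le2\gamma^2\|\xi_k\|^2+\frac12\|w^+-w\|^2$. As $\gamma L\le\frac12$, we obtain
$$\|w^+-u\|^2+2\gamma(f(w^+)-f(u))\le(1-\gamma\mu)\|w-u\|^2-2\gamma\langle\xi_k,w-u\rangle+2\gamma^2\|\xi_k\|^2.\tag{9}$$

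**Proof of Lemma 3.** Write $P=F_{a_0}+\Lambda^2\gamma\Gamma$.

*Step 1: displacement.* Let $a<t$ be in $I$ and $\nu=t-a$. Sum (9) with $u=w^a$ and apply Lemma 2:
$$\|w^t-w^a\|^2+2\gamma\sum_{k=a+1}^tF_k\le2\gamma\nu F_a+2\gamma D_{a,t}\sqrt{\Gamma(\nu+h)}+2\gamma^2\Gamma(\nu+h).\tag{10}$$
The right side is nondecreasing in $t$, so it also bounds $D_{a,t}^2$. Young's inequality then gives
$$D_{a,t}^2\le4\gamma\nu F_a+8\gamma^2\Gamma(\nu+h).\tag{11}$$

*Step 2: short averages.* We adapt the suffix-averaging argument of [11]. Fix $t\in[a_0+h,t_+]$, and let $S_\nu$ be the average of $F_{t-\nu+1},\dots,F_t$. For $h\le\nu\le t-a_0$, inserting (11) into (10) gives
$$S_\nu\le F_{t-\nu}+\sqrt{8\gamma\Gamma F_{t-\nu}}+8\gamma\Gamma\le(1+\eta)F_{t-\nu}+R,\tag{12}$$
where $\eta=1/(2\Lambda)$ and $R=12\Lambda\gamma\Gamma$. Thus $F_{t-\nu}\ge(1-\eta)S_\nu-R$, and
$$S_{\nu+1}=\frac{\nu S_\nu+F_{t-\nu}}{\nu+1}\ge\Big(1-\frac\eta{\nu+1}\Big)S_\nu-\frac R{\nu+1}.$$
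Since $\sum_{\nu\le2T}1/\nu\lesssim\Lambda$, iterating yields $S_h\lesssim S_{t-a_0}+\Lambda R$. By (12), it follows that $S_h\lesssim P$.

*Step 3: oscillation.* If $\kappa\le T^{1/3}$, then $h=1$, so $F_t\lesssim P$ throughout $[a_0,t_+]$. Hence $\|w^t-w^*\|^2\lesssim P/\mu$ and $o_j^2\lesssim\kappa LP$ for every $j$, as required.

Otherwise, cut $(a_0,t_+]$ into blocks of length $h$. By Step 2, each complete block contains a time $a$ with $F_a\lesssim P$. Choose one per block, and call these times and $a_0$ *anchors*. There are at most $3T/h$ anchors. Every $t\in[a_0,t_+]$ has an anchor $a$ with $0\le t-a\le2h$, and (11) gives $\|w^t-w^a\|^2\lesssim\gamma hP$. Therefore
$$o_j^2\lesssim\sum_{a\text{ anchor}}\|f_j'(w^a)-f_j'(w^*)\|^2+L^2\gamma hP .$$
By (3) and $\gamma L\le T^{-1/3}$,
$$\frac1n\sum_jo_j^2\lesssim\Big(\frac Th+\gamma Lh\Big)LP\lesssim T^{1/3}LP .$$
Finally, (11) gives $\frac1h\max_jo_j^2\le4L^2D_{a_0,t_+}^2/h\lesssim L^2\gamma TP/h\le LP$. ∎

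**Proof of Theorem 1.** At any finite time the iterates are deterministically bounded, so all expectations below are finite. Let $N_k=V_{kT}$. Let $O_k=\|o\|_h^2$, where $o_j$ now denotes the oscillation of $f_j'(w^t)$ over the epoch $[kT,(k+1)T]$.

For $t$ in this epoch, $\|\delta_j^t\|\le o_j$ if $j$ was refreshed during $[kT,t)$. Otherwise $\|\delta_j^t\|\le\|\delta_j^{kT}\|+o_j$. Together with $T$-freshness, this gives
$$V_t\le2N_k+2O_k,\qquad\mathbf EN_{k+1}\le\tfrac14\mathbf EN_k+2\,\mathbf EO_k.\tag{13}$$

Let $\Phi_0=F_0$. For $k\ge1$, let $\Phi_k$ be the average of $F_t$ over $(k-1)T<t\le kT$. Apply Lemmas 2 and 3 on $I=[\max\{0,(k-1)T\},(k+1)T]$, choosing $a_0\le kT$ with $F_{a_0}\le\Phi_k$. With $N_{-1}=O_{-1}=0$ and $\gamma L\chi\Lambda^4\le c$, we get
$$\mathbf EO_k\lesssim\chi L\,\mathbf E\Phi_k+c\,\mathbf E(N_{k-1}+O_{k-1}+N_k+O_k).\tag{14}$$

Fix $t\ge1$ and put $\omega=1/(1-\rho)$, so that $\omega^T\le4/3$. Let $\hat N=\sum_{0\le k<t/T}\omega^{kT}\mathbf EN_k$, and define $\hat O$ and $\hat\Phi$ likewise. By (13) and (14),
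$$\hat N\le N_0+\tfrac13\hat N+\tfrac83\hat O,\qquad\hat O\lesssim\chi L\hat\Phi+c(\hat N+\hat O).$$
For $c$ small enough, it follows that $\hat N+\hat O\lesssim N_0+\chi L\hat\Phi$.

Now take $u=w^*$ in (9), multiply by $\omega^{k+1}$, take expectations and sum over $k<t$. Using (4) and (13),
$$\omega^t\mathbf E\|w^t-w^*\|^2+2\gamma\sum_{k=1}^t\omega^k\mathbf EF_k\le\|w^0-w^*\|^2+C'\gamma^2T(N_0+\chi L\hat\Phi)$$
for an absolute $C'$. Moreover, $T\hat\Phi\le TF_0+\frac43\sum_{k=1}^t\omega^k\mathbf EF_k$. If $c\le1/C'$, the term containing $\hat\Phi$ is at most $\gamma T\hat\Phi$, and all of it except $\gamma TF_0$ is absorbed on the left. It remains to note that $N_0\le2\max_j\|f_j'(w^0)\|^2$. ∎

**Proof of Corollary 1.** If $m=q$, use Lemma 1. Otherwise use Theorem 1 with $T=\lceil n\ln(8n)\rceil$, for which $\chi\Lambda^4\lesssim m\ell^5$. ∎

### A.2 Proofs for Section 3

**Proof of Lemma 4.** Let $k=\lceil\log_2(1/p)\rceil$, and draw $b_1,\dots,b_d$ independently and uniformly from $\mathbb F_2^k$. For $u\in\mathbb F_2^k$ put $x_u=d^{-1/2}((-1)^{u\cdot b_l})_{l\le d}$.

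For $u\ne u'$, the product $\langle x_u,x_{u'}\rangle$ depends only on $u+u'$ and is an average of $d$ independent signs. By Hoeffding's inequality, its modulus exceeds $\Delta$ with probability at most $2\exp(-d\Delta^2/2)\le2/n$. There are at most $2/p=o(n)$ values of $u+u'$. Also, the $b_l$ are distinct except with probability at most $d^2p=o(1)$.

Fix an outcome avoiding all these failures, and let $\mathcal X=\{\pm x_u\}$. The covariance identity is the orthogonality of distinct characters of $\mathbb F_2^k$. ∎

**Proof of Lemma 5.** For any $y$, $\langle y,X_t\rangle$ is a sum of independent symmetric terms bounded by $\gamma_0\|y\|$. By the choice of $\gamma_0$, its variance is $\|y\|^2v_t$, where $v_t=(1-(1-\lambda)^{2t})/z^2$.

(a) For $|u|\le1$ we have $\cosh u\le1+\frac{u^2}2(1+u^2)$. Hence, for $\|y\|\le2$,
$$\ln\mathbf E\exp(z^2\langle y,X_t\rangle)\le\tfrac12z^2\|y\|^2(1+4\gamma_0^2z^4)\le\tfrac12z^2\|y\|^2+1.$$
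Recall that $z^2\Delta\le1$ and $\exp(-z^2/2)=p$. Markov's inequality with $y=x$ and threshold $1-2\Delta$ gives the bound $e^3p$. For the joint event take $y=x+x'$, which has $\|y\|^2\le2+2\Delta$, and threshold $2-4\Delta$. This gives $e^6p^2$.

(b) Choose a smooth $g$ with $\mathbf 1_{[1+2\Delta,\infty)}\le g\le\mathbf 1_{[1+\Delta,\infty)}$ and $|g^{(4)}|\lesssim\ell^4$. Following Lindeberg, replace the summands of $\langle x,X_t\rangle$ one at a time by centered Gaussians of the same variance. The first three moments agree, and the fourth moments sum to $O(\gamma_0^2v_t)$. By Taylor's theorem, $\mathbf Eg$ changes in total by $O(\ell^4\gamma_0^2)=O(\ell^7/M^2)=o(p/\ell)$.

For $t\ge B$, the number $y_0=(1+2\Delta)/\sqrt{v_t}$ satisfies $1\le y_0^2\le z^2+5$. The standard Gaussian tail at $y_0$ is therefore $\gtrsim\exp(-y_0^2/2)/y_0\gtrsim p/\sqrt\ell$, which proves the claim.

(c) The vector $X_B$ is a sum of independent, centered, isotropic vectors of norm at most $\gamma_0$. Expanding the square gives $\mathbf E\|X_B\|^2=dv_B\ge\ell^2$ and $\operatorname{Var}\|X_B\|^2\le\gamma_0^2dv_B+2dv_B^2=o((dv_B)^2)$. Apply Chebyshev's inequality. ∎

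**Proof of Lemma 6.** Shift time so that $t_0=0$.

(a) Define $Y_0=0$ and $Y_{t+1}=(1-\lambda)Y_t+\gamma_0\mathbf 1\{t<\tau\}(\alpha^t_{i_t}-\bar\alpha^t)$. By (6) and (8), each $Y_t$ is a sum of martingale differences of norm at most $4\gamma_0$, with $\sigma^2\le13\epsilon\gamma_0^2/\lambda\lesssim\ell^{-4}$. Bernstein's inequality and a union bound give
$$\mathbf P\Big\{\max_{t\le2B}\|Y_t\|>\Delta/3\Big\}\le2n\exp(-\Omega(\ell^2)).$$

Let $Q$ count the times $t<2B$ with $\langle x_{i_t},X_t\rangle\ge1-2\Delta$. Let $a_t$ be the fraction of indices $j$ with $\langle x_j,X_t\rangle\ge1-2\Delta$. By Lemma 5(a), $\mathbf Ea_t\lesssim p$ and $\mathbf Ea_t^2\lesssim p/G+p^2\lesssim p^2$. The difference $Q-\sum_{t<2B}a_t$ is a martingale sum with second moment at most $\sum_{t<2B}\mathbf Ea_t$. As $Bp\ge1$, we obtain
$$\mathbf EQ\lesssim Bp,\qquad\mathbf EQ^2\lesssim(Bp)^2.\tag{15}$$
In particular, $\mathbf P\{\gamma_0Q>\Delta/3\}\lesssim\gamma_0Bp\ell\lesssim\ell^{-33/2}$. Let $\mathcal G$ be the event that both $\max_{t\le2B}\|Y_t\|$ and $\gamma_0Q$ are at most $\Delta/3$.

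Put $u_t=X_t+Y_t$ and $r_t=w^t-u_t$. The function $\psi$ is nondecreasing and $\ell$-Lipschitz. So for $t<\tau$, equation (7) gives, with $x=x_{i_t}$ and some $c_t\in[0,\ell]$,
$$r_{t+1}=\big((1-\lambda)I-\gamma_0c_txx^\top\big)r_t-\gamma_0\psi(\langle x,u_t\rangle)x .$$
The matrix has norm at most $1-\lambda$, because $\gamma_0\ell\le1-\lambda$. On $\mathcal G$, the last term vanishes unless $t$ is counted by $Q$. Hence, for $B\le t\le\min\{2B,\tau\}$,
$$\|r_t\|\le(1-\lambda)^B\|r_0\|+\gamma_0Q\le\frac1{n\mu_0}+\frac\Delta3\le\frac{2\Delta}3 .$$
Adding $\|Y_t\|\le\Delta/3$ proves (a).

(b) The index $i_t$ is independent of $X_t$. By Lemma 5(b), the expected number of hits is therefore at least $B\epsilon p/\ell=Bp\ell^{-8}$.

Let $Z$ be the number of distinct clusters that are hit. It is at least the number of hits whose cluster is not sampled again before time $2B$. Given a hit, this has probability at least $1-Bq_0/n\ge\frac12$. Thus $\mathbf EZ\ge Bp\ell^{-8}/2$. Since $Z\le Q$, the Paley–Zygmund inequality and (15) give
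$$\mathbf P\{Z\ge Bp\ell^{-8}/4\}\ge\frac{(\mathbf EZ)^2}{4\,\mathbf EQ^2}\gtrsim\ell^{-16}.$$
Subtracting $\mathbf P(\mathcal G^c)=O(\ell^{-33/2})$ leaves at least $\ell^{-17}$. ∎

**Proof of Lemma 7.** We treat the two possible causes of stopping separately.

*Too many dirty locations.* Divide time into windows, each consisting of $K=\lfloor\epsilon n/(2B)\rfloor$ blocks of $2B$ steps. The window length $W=2BK$ lies in $[\epsilon n/2,\epsilon n]$. Call the window $[kW,(k+1)W)$ *bad* if $\tau\ge(k+1)W$ and the clusters with no shared step in it contain more than $\epsilon n$ points.

At the start $t_0$ of a block, let $U$ be the union of the clusters with no shared step so far in the window. Call the block *successful* if $t_0\ge\tau$, or $|U|<\epsilon n$, or the event of Lemma 6(b) occurs. Each block is successful with conditional probability at least $\ell^{-17}$.

In a bad window only the third alternative is possible, so each successful block removes at least $q_0Bp\ell^{-8}/4$ points from $U$. With $K\ell^{-17}/2$ successes, the number removed would be at least
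$$KB\,q_0p\,\ell^{-25}/8\ \ge\ (\epsilon n/4)\,\ell^{33}\,\ell^{-25}/8\ =\ n\ell/32\ >\ n,$$
which is impossible. The number of successes stochastically dominates a binomial variable with parameters $K$ and $\ell^{-17}$. Since $K\gtrsim n\ell^{-8}/M^2\ge n^{1/3}\ell^{100}$, Chernoff's bound shows that a window is bad with probability at most $\exp(-K\ell^{-17}/8)\le\exp(-n^{1/3})$.

A location becomes dirty only when it is itself sampled. During the first window, at most $W\le\epsilon n$ locations are therefore dirty. Now suppose $\tau\in[kW,(k+1)W)$ with $k\ge1$, and that the preceding window is not bad. A location that is dirty at time $\tau$ either lies in a cluster with no shared step in that window, or has been sampled since that window began. There are at most $\epsilon n+2W\le3\epsilon n$ such locations. So stopping by time $t$ for this cause requires one of at most $t$ windows to be bad.

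*A large iterate.* For $k<\tau$, write $w^{k+1}=y-\gamma_0\xi_k$ with $y=w^k-\gamma_0f'(w^k)$. Since $f'(0)=0$ and $\gamma_0(\ell+\mu_0)\le1$, we have $\|y\|\le(1-\lambda)\|w^k\|$. The noise $\xi_k$ is the centered version of $\phi'(\langle x_{i_k},w^k\rangle)x_{i_k}-\alpha^k_{i_k}$, so $\|\xi_k\|\le6$ by (8).

Let $\theta=\lambda/(72\gamma_0^2)\le\frac12$. Hoeffding's lemma and the convexity of the exponential give
$$\begin{aligned}\mathbf E_k\exp(\theta\|w^{k+1}\|^2)&\le\exp\big(\theta(1+\lambda)\|y\|^2+\lambda/2\big)\\&\le\exp\big((1-\lambda)\theta\|w^k\|^2+\lambda/2\big)\\&\le(1-\lambda)\exp(\theta\|w^k\|^2)+\lambda\sqrt e .\end{aligned}$$
By induction, $\mathbf E[\exp(\theta\|w^k\|^2)\mathbf 1\{\tau\ge k\}]\le\sqrt e$ for all $k$. Since $\theta/\mu_0^2=M^2/72$, Markov's inequality yields
$$\mathbf P\{\tau\ge k,\ \|w^k\|>\sqrt\epsilon/\mu_0\}\le2\exp(-\epsilon M^2/72).$$
By (6) we have $\tau>0$, so summing over $1\le k\le t$ completes the proof. ∎

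**Proof of Theorem 2.** Let $s=\gamma L$, and choose
$$M=\min\{m/\ell^{54},\ \sqrt{\kappa/s}\}.$$
From $\kappa\ge m$, $ms\ge\ell^{108}$ and $s\le2$, we get $Ms\ge\ell^{54}$ and $M^2\ge m/2$. In particular $\ell^{54}/2\le M\le n^{1/3}/\ell^{54}$, and $q_0\le m/\ell+1\le q$.

Multiply the functions of Section 3.2 by $\gamma_0/\gamma$. Running (2) and (5) on them with step size $\gamma$ produces the same iterates as before. The new strong convexity constant is $\lambda/\gamma\ge\mu$, because $M^2\le\kappa/s=1/(\gamma\mu)$. By (6), the new smoothness constant is at most
$$2\ell\gamma_0/\gamma\lesssim L\ell^{5/2}/(Ms),$$
which is below $L$ for large $n$. Likewise $\|f_j'(0)\|\le\gamma_0/\gamma\le L$.

Let $n\le t\le\exp(m/\ell^8)$. Since $n^{1/3}\ge m$ and $\epsilon M^2\ge m/(2\ell^7)$, Lemma 7 gives $\mathbf P\{\tau\le t\}=o(1)$. Apply Lemma 6(a) with $t_0=t-B$, together with Lemma 5(c). With probability $1-o(1)$ we obtain $\|w^t\|\ge3-\Delta\ge2$. ∎

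**Proof of Corollary 2.** Here $m=\min\{q,n^{1/3}\}$. On normalized instances, the prefactors in Lemma 1 and Theorem 1 are polynomial in $n$. So Corollary 1 gives $t^*=\tilde O(\kappa m)$.

For the lower bound, take $\|w^0\|=1$. If all $f_j=\frac a2\|w\|^2$, unbiasedness gives $\mathbf Ew^t=(1-\gamma a)^tw^0$, and hence $\mathbf E\|w^t\|^2\ge(1-\gamma a)^{2t}$. There are three cases.

* If $\gamma L>2$, the choice $a=L$ diverges.
* If $\gamma L<\ell^{108}/m$, the choice $a=\mu$ needs at least $1/(2\gamma\mu)\ge\kappa m/(2\ell^{108})$ steps.
* Otherwise Theorem 2 applies, and more than $\lfloor\exp(\ell^{100}/2)\rfloor\ge\kappa m$ steps are needed. ∎
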